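\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mdframed,dsfont,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathds{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\rem}{\mathsf{r}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
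\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Contrastive Learning Recovers Sparse Features\\ up to Density One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many features can be active in an input, and how noisy can the input be, before contrastive learning stops finding them? Wen and Li (2021) proved that a ReLU network trained on randomly masked views learns the dictionary of a sparse coding model when $\Theta(\log\log d)$ of the $d$ features are active and the noise variance is $\Theta(\sqrt{\log d}/d)$.

We keep their data model, network, loss and augmentation, and train by SGD with unit-norm neurons and a single change of bias and temperature. We prove that every neuron converges from random initialization to one dictionary atom, and that all atoms are found, when up to $(1/3-\epsilon)d$ features are active on average. The noise may be polynomially large. The constant $1/3$ is sharp for this algorithm: above it, no neuron aligns with any atom. We also prove that the learned atoms are stable under the full contrastive gradient, at temperatures where the loss tends to zero. This second result reaches linear sparsity and constant noise, and its noise condition is within a constant factor of the limit for any downstream predictor. The proofs rest on an exact formula for the competition between two features inside a neuron.
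\end{abstract}

\section{Introduction}

Contrastive learning \cite{oord,simclr} trains an encoder to match two augmented views of an input against a batch of unrelated inputs. Wen and Li \cite{wenli} analyzed this process from random initialization for a one-hidden-layer ReLU network. Their inputs have the form $x=\M z+\xi$, where $\M$ is a dictionary of $d$ atoms, each coordinate of $z$ is nonzero with probability $p$, and $\xi$ is Gaussian noise of variance $\sigma^2$ per coordinate. Their main theorem says that, with random masking, every atom is learned on its own by some neuron and the loss becomes $o(1)$.

That theorem takes $p=\Theta(\log\log d/d)$ and $\sigma^2=\Theta(\sqrt{\log d}/d)$. A footnote there mentions a wider range without specifying it, but the mechanism of the proof has a limit. A random unit vector in the span of $\M$ has correlation about $\sqrt{2\log d/d}$ with its best atom. The bias is set to this value, so that this one atom decides whether the neuron fires. The other atoms and the noise contribute about $\sqrt{p+\sigma^2}$ to the pre-activation. They drown the best atom as soon as $pd$ or $\sigma^2d$ is much larger than $\log d$.

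\begin{mdframed}[frametitle={Questions}]
1. Does contrastive learning still separate the features when no single feature can make a randomly initialized neuron fire?\\
2. At what density and at what noise level does it stop working?
\end{mdframed}

\subsection{Our Contributions}

\paragraph{Theoretical results.} Write $k=pd$ for the expected number of active features.
\begin{enumerate}
\item \textbf{The features are learned at linear sparsity.} For $p\le 1/3-\epsilon$ and noise up to any fixed power of $d$, every neuron converges to a signed atom and every atom is learned (Theorem~\ref{thm:features}).
\item \textbf{They persist when the loss is small.} If $\sigma^2\le c/\log(1/p)$, training can continue at low temperature for any prescribed number of steps, and the neurons stay at their atoms (Theorem~\ref{thm:stable}). When $k<\log^{10}d$ this needs polynomially small noise, as in \cite{wenli}. A linear probe then succeeds, whereas no predictor does once $\sigma^2\ge2/\log(1/p)$ (Corollary~\ref{cor:down}).
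\item \textbf{The density $1/3$ is a sharp threshold.} For $p\ge1/3+\epsilon$, all correlations between neurons and atoms remain $O(\sqrt{\log d/d})$ (Theorem~\ref{thm:dense}).
\end{enumerate}

\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Wen and Li \cite{wenli} & Theorem~\ref{thm:features} & Theorem~\ref{thm:stable}\\
\midrule
active features & $\Theta(\log\log d)$ & up to $(1/3-\epsilon)d$ & up to $cd$\\
noise variance & $\Theta(\sqrt{\log d}/d)$ & up to $\poly(d)$ & up to $c/\log(1/p)$\\
atoms per neuron & $O(1)$ & exactly one & exactly one\\
small loss & on average over time & (warm-up only) & at every iterate\\
\bottomrule
\end{tabular}
\end{center}

The following principle replaces the firing argument.

\begin{mdframed}[frametitle={Feature Competition}]
Inside a neuron, each feature grows at its own exponential rate. Below density $1/3$ the larger of any two features has the larger rate, even when both are far smaller than the bias. Above density $1/3$ the order is reversed.
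\end{mdframed}

\paragraph{Differences in the algorithm.} The algorithm of \cite{wenli} uses weight decay, a small initialization, and a hand-designed bias schedule for each neuron. Ours keeps the neurons on the unit sphere, uses one common bias, and changes the bias and the temperature at one fixed time. We make no claim about their schedule outside its original regime. As in \cite{wenli}, the input dimension and the batch size are large polynomials in $d$, and the bias is not trained.

\subsection{Related Work}

\paragraph{Feature learning in contrastive learning.} The closest work is \cite{wenli}. We take from it the model, the observation that complementary masks make the noise in the two views independent, the linearization of the softmax early in training, and the device of deleting a feature from the softmax. That analysis has been extended to misaligned pairs \cite{misalign}, and by Liao et al.\ \cite{liao} to imbalanced features and attention-based encoders. The latter retains the scales $\log\log d/d$ for the activation probability and $\sqrt{\log d}/d$ for the noise variance. Pokle et al.\ \cite{pokle} characterize the contrastive minimizers for noiseless one-hot codes and study non-contrastive dynamics from a warm start. Ji et al.\ \cite{ji} treat linear encoders, which identify a subspace rather than individual atoms. Tian \cite{tian} studies the local optima created by nonlinearity, and Meng and Wang \cite{meng} derive limiting equations for a single-layer model. We know of no earlier guarantee for contrastive training of this network from random initialization at polynomial sparsity or constant noise.

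\paragraph{Dictionary learning and ICA.} Other objectives are known to recover complete dictionaries at linear sparsity \cite{sqw,gbw,bjs}. Our use of ratios of coordinates, and the coupon collector argument over random initializations, follow Gilboa, Buchanan and Wright \cite{gbw} and Bai, Jiang and Sun \cite{bjs}. Those papers optimize one vector at a time, with an $\ell_1$-type objective and Bernoulli--Gaussian coefficients. The value $p=1/3$ is where the fourth cumulant $p(1-3p)$ of $z_j$ changes sign, and the role of that sign is classical in independent component analysis \cite{ho}; see \cite{ricci} for a recent analysis of SGD. Our contribution is to show that this sign governs the masked ReLU objective on the whole sphere, and that the solution survives the coupling of the neurons through the softmax.

\section{Problem Setup}

\paragraph{Notations.} We fix arbitrary constants $A\ge3$ and $\epsilon\in(0,1/10)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript $\epsilon$ allows dependence on $\epsilon$. We write $\poly(d)$ for a quantity bounded by $d^{C(A)}$. The input dimension is $d_1=d^{\kappa}$ for a constant $\kappa\ge\kappa_0(A)$. Exponents hidden in $\poly(d)$ never depend on $\kappa$, so $\poly(d)/\sqrt{d_1}$ is smaller than every $1/\poly(d)$ that we meet. We take $d$ large in terms of $A,\epsilon,\kappa$. A quantity is \emph{negligible} if it is eventually smaller than every power of $1/d$. Unlabeled norms are Euclidean.

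\subsection{Data Distribution}

\begin{definition}[sparse coding model]
An input is $x=\M z+\xi\in\R^{d_1}$. The matrix $\M=[\M_1,\dots,\M_d]$ has orthonormal columns, and its entries have absolute value at most $d/\sqrt{d_1}$. The coordinates of $z\in\{-1,0,1\}^d$ are independent, with $\Pr(z_j=1)=\Pr(z_j=-1)=p/2$. The noise $\xi\sim\N(0,\sigma^2\Id)$ is independent of $z$.
\end{definition}

\subsection{Learner Network and Training Algorithm}

Let $S_b(u)=\ReLU(u-b)-\ReLU(-u-b)$ and $S_b'(u)=\1\{|u|>b\}$. The network is $f=(h_1,\dots,h_m)$ with $h_i(x)=S_b(\ip{w_i,x})$. We write $W=(w_1,\dots,w_m)$.

\begin{definition}[masked views and contrastive loss \cite{wenli}]
Draw an input $x$ and a diagonal matrix $\DD$ with independent uniform $\{0,1\}$ diagonal entries. The anchor is $x^+=2\DD x$ and the positive is $x^0=2(\Id-\DD)x$. The negatives $x^1,\dots,x^N$ are fresh inputs. At temperature $\tau$, set
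\[
\Lambda_n=\frac{\ip{f(x^+),\mathsf{StopGrad}(f(x^n))}}{\tau},\qquad
\ell_n=\frac{e^{\Lambda_n}}{\sum_{n'=0}^Ne^{\Lambda_{n'}}},\qquad
L_\tau(f)=\E[-\log\ell_0].
\]
The argument of $\mathsf{StopGrad}$ is treated as a constant in differentiation.
\end{definition}

\paragraph{Training algorithm.} The vectors $w_i^{(0)}$ are independent and uniform on the unit sphere. At step $t<T$, let $\widehat G_i$ be the average of $\nabla_{w_i}(\tau\log\ell_0)$ over $K$ fresh samples, and update
\[
w_i^{(t+1)}=\frac{w_i^{(t)}+\eta\widehat G_i}{\|w_i^{(t)}+\eta\widehat G_i\|}.
\]
\begin{itemize}
\item \textbf{Warm-up, $t<T_2$.} Use a fixed bias $b\in[\sigma,2\sigma]$ and the temperature $\tau=d_1$.
\item \textbf{Afterwards, $t\ge T_2$.} Use $b=1/2$ and any temperatures $\tau_t\ge\tau_\star:=mp/(C_\star A\log d)$, where $C_\star$ is an absolute constant. These temperatures may depend on the past.
\end{itemize}
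Multiplying all weights and biases by $\rho$ has the same effect on the softmax as dividing $\tau$ by $\rho^2$. The high initial temperature thus plays the role of the small initialization in \cite{wenli}.

\begin{assumption}[parameters]\label{ass}
With sufficiently large $C_\epsilon,C_\epsilon'$ and sufficiently small $c$,
\begin{gather*}
p\ge1/d,\quad C_\epsilon p\le\sigma^2\le d^A,\quad 16Ad\log d\le m\le d^A,\quad1\le N\le d^A,\quad d^{-A}\le\eta\le c,\\
T_\star:=C'_\epsilon\,\frac{d\sigma^2+1/\sigma}{\eta p}\log d_1,\qquad T_\star\le T_2\le d^AT_\star,\qquad T\ge T_2,\qquad K\ge d_1^4T.
\end{gather*}
\end{assumption}

\begin{remark}[small noise]\label{rem:noise}
The condition $\sigma^2\ge C_\epsilon p$ holds in \cite{wenli}. If the data have less noise, or none, the learner can enforce it by adding Gaussian noise to each training input before masking.
\end{remark}

\section{Main Results}

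Assumption~\ref{ass} is in force throughout. Let $j(i)$ be the index that maximizes $|\ip{w_i^{(0)},\M_j}|$, and let $\varsigma_i$ be the sign of that inner product. We write $f_t$ for the network at step $t$.

\subsection{Contrastive Learning Below the Threshold}

\begin{theorem}[features learned below density $1/3$]\label{thm:features}
Let $p\le1/3-\epsilon$. With probability $1-O(d^{-A})$, at $t=T_2$,
\begin{equation}\label{eq:pure}
\big\|w_i^{(t)}-\varsigma_i\M_{j(i)}\big\|\le\frac{\poly(d)}{d_1}\qquad\text{for every }i\in[m].
\end{equation}
Moreover, each $j\in[d]$ equals $j(i)$ for at least $m/(2d)$ and at most $2m/d$ neurons.
\end{theorem}

The right side of \eqref{eq:pure} is $o(1/\sqrt{d_1})$. Hence the whole error vector obeys the bound that \cite{wenli} obtains for each single coordinate orthogonal to the dictionary. By Remark~\ref{rem:noise}, the dictionary can be learned from data with any noise variance in $[0,d^A]$.

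\begin{theorem}[stability and small loss]\label{thm:stable}
There are absolute constants $c_0,C_0$ with the following property. Let $p\le1/3-\epsilon$ and $\sigma^2\log(1/p)\le c_0$, and suppose that
\[
\text{(i) }k\ge\log^{10}d,\qquad\text{or}\qquad\text{(ii) }k\ge C_0A^2\text{ and }\sigma\le d^{-1/A}.
\]
Then with probability $1-O(d^{-A})$, for every $t\in[T_2,T]$, the bound \eqref{eq:pure} holds and
\[
L_{\tau_\star}(f_t)\le d^{-A}+CAe^{-ck}\log d .
\]
\end{theorem}

Case (i) allows $p$ and $\sigma$ to be small positive constants. Case (ii) contains the setting of \cite{wenli}, including its width $m=d^{1.01}$. For $k=C'\log\log d$ the loss is below any given power of $1/\log d$ once $C'$ is large. This absorbs the factor $\polylog(d)$ by which \cite{wenli} multiplies the loss. Some such condition on $k$ is needed, here and there, because $z=0$ with probability about $e^{-k}$.

\begin{corollary}[downstream regression]\label{cor:down}
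Let $p\le1/3-\epsilon$, and let $y=\ip{w^\star,z}$ for an arbitrary $w^\star\in\R^d$.
\begin{enumerate}
\item[(a)] If $\sigma^2\log(1/p)\le c_0$, then for every network with $b=1/2$ that satisfies the conclusions of Theorem~\ref{thm:features} there is $u\in\R^m$ with $\E(y-\ip{u,f(x)})^2\le C\sigma^2\,\E y^2$.
\item[(b)] Every linear function of $x$ has mean squared error at least $\frac12\E y^2$. If $\sigma^2\log(1/p)\ge2$, so does every measurable function of $x$.
\end{enumerate}
\end{corollary}

\subsection{Contrastive Learning Above the Threshold}

\begin{theorem}[no features learned above density $1/3$]\label{thm:dense}
Let $p\ge1/3+\epsilon$. With probability $1-O(d^{-A})$,
\[
|\ip{w_i^{(t)},\M_j}|\le C\sqrt{A\log d/d}\qquad\text{for all }i\in[m],\ j\in[d],\ t\le T_2 .
\]
\end{theorem}

This is a limit of the training dynamics. It is not an information-theoretic limit on recovering $\M$.

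\section{Proof Intuition: The Feature Competition Principle}

\paragraph{Why does the largest feature win?} During the warm-up the neurons move almost independently. Up to normalization, one step multiplies the coordinate $a_j=\ip{w,\M_j}$ by about $1+\eta r_j$, where the rate $r_j$ depends on all the coordinates. Let $u\ge v$ be the magnitudes of $a_j$ and $a_l$ in units of the noise. We show that
\begin{equation}\label{eq:identity}
r_j-r_l=p\,(u^2-v^2)\Big((1-p)\,q[u^2,v^2]-2p\,q[(u+v)^2,(u-v)^2]\Big).
\end{equation}
Here $q$ is an increasing function determined by the activation and the remaining coordinates, and $q[t,t']$ is the average of $q'$ between $t$ and $t'$. The first term comes from inputs that contain only one of the two features, and it favors the larger. The second comes from inputs that contain both, and it favors the smaller. When $p$ is small, the first term wins. When $p$ is not small, the assumption $\sigma^2\ge C_\epsilon p$ makes $q'$ almost constant on the relevant range, so the bracket has the sign of $1-3p$.

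\paragraph{Why do the features survive at low temperature?} At low temperature the softmax couples all the neurons. The gradient also becomes small, because it is proportional to the mass $\omega=\E[1-\ell_0]$ on the negatives. We therefore compare every term with $\omega p$. The gradient of a neuron has a component of order $\omega p$ along its atom. If all neurons are perturbed by $\delta$, the orthogonal component is a small multiple of $\omega p\delta$. The perturbations of the $k$ active atoms enter the logits with independent signs, so they add up to order $\sqrt k$ and not $k$. The gradient therefore lies in a narrow convex cone around the atom, and a gradient step cannot leave that cone.

\section{Conclusion and Discussion}

Contrastive learning with random masks separates the atoms of a sparse coding model at every density below $1/3$, including densities at which no single atom controls the firing of a random neuron. Several questions remain. Our stability theorem covers small constant densities but not all densities below $1/3$, and it leaves out the case $k<\log^{10}d$ with $\sigma=d^{-o(1)}$. In the regime of \cite{wenli} our warm-up takes $\widetilde O(d^{3/2}/\eta)$ steps. This lies inside their window $[d^{1.01}/\eta,d^{1.99}/\eta]$ but after its start, although we allow a constant step size. We have not optimized the input dimension or the batch size. It would also be interesting to train at low temperature from the first step.

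\newpage
\appendix
\begin{center}\LARGE\textsc{Appendix: Complete Proofs}\end{center}

\section{Proof Overview}

\subsection{Preliminaries and Notations}

Put $s=\sqrt2\sigma$ and $\RR=2\DD-\Id$, a diagonal matrix of independent signs. Then $x^+=(\Id+\RR)x$ and $x^0=(\Id-\RR)x$. Given $(z,\RR)$, these two vectors are independent Gaussians with means $(\Id\pm\RR)\M z$ and covariances $s^2(\Id\pm\RR)$. For a unit vector $v$, every fixed moment of $\ip{v,x^n}$ is at most $\poly(d)$, also conditionally on $(z,\RR)$. By Cauchy--Schwarz, events of negligible probability therefore make negligible contributions to all the expectations below.

Differentiating the loss shows that the mean of $\widehat G_i$ is
\begin{equation}\label{eq:grad}
G_i(W)=\E[J_i\,x^+],\qquad J_i=\Omega_i\,S_b'(\ip{w_i,x^+}),\qquad\Omega_i=\sum_{n=1}^N\ell_n\big(h_i(x^0)-h_i(x^n)\big).
\end{equation}
Replacing $w_i$ by $-w_i$ changes the sign of $\widehat G_i$ and nothing else. We may thus assume $\varsigma_i=1$ for all $i$. For a single neuron $w$ we write $a=\M^\top w$ and $w^\perp=w-\M a$.

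\subsection{The Three Stages of Training}

In Stage I (Appendix~\ref{app:1}), which ends at a time $T_1$ used only in the analysis, the component $w^\perp$ shrinks and the largest coordinate of $a$ keeps its lead. In Stage II (Appendix~\ref{app:2}), which ends at $T_2$, that coordinate eliminates the others. In Stage III (Appendix~\ref{app:3}) the bias is $1/2$, the temperature may be low, and each neuron stays in a cone around its atom. Appendix~\ref{app:rest} proves Theorem~\ref{thm:dense} and Corollary~\ref{cor:down}.

\section{Some Technical Lemmas}

\begin{lemma}[initialization]\label{lem:init}
Let $g_0=d^{-2A-2}$. With probability $1-O(d^{-A})$, at $t=0$:
\begin{enumerate}
\item[(a)] every neuron has $\|w\|_\infty\le d/\sqrt{d_1}$, $\|a\|\ge2/\sqrt{d_1}$ and $\|a\|_\infty\le C\sqrt{A\log d/d}\,\|a\|$;
\item[(b)] every neuron $i$ has $|a_l|\le(1-g_0)|a_{j(i)}|$ for all $l\ne j(i)$;
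\item[(c)] every count $n_j=|\{i:j(i)=j\}|$ lies in $[m/(2d),2m/d]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w=g/\|g\|$ with $g$ standard Gaussian, so that $\M^\top g$ is standard Gaussian in $\R^d$. Part (a) follows from Gaussian and chi-squared tail bounds. The absolute ratio of two independent standard Gaussians has density at most $1$, so (b) fails with probability at most $md^2g_0\le d^{-A}$. The indices $j(i)$ are independent and uniform. By the Chernoff bound, (c) fails with probability at most $2de^{-m/(8d)}\le2d^{-A}$.
\end{proof}

\begin{lemma}[sampling error]\label{lem:sample}
With probability $1-\poly(d)/d_1$, we have $\|\widehat G_i-G_i(W^{(t)})\|\le1/d_1$ for all $i$ and all $t<T$.
\end{lemma}
\begin{proof}
Since $|\Omega_i|\le2\max_n|\ip{w_i,x^n}|$, we have $\E\|J_ix^+\|^2\le\poly(d)d_1$. Given the past, Chebyshev's inequality bounds each failure probability by $\poly(d)d_1^3/K$. Sum over $i$ and $t$.
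\end{proof}

From now on we work on the events of these two lemmas. The next lemma replaces the masks by independent noise. Define the \emph{ideal views} $\bar x^+=\M z+sg^+$ and $\bar x^0=\M z+sg^0$, where $g^+,g^0$ are independent standard Gaussian vectors.

\begin{lemma}[removing the mask]\label{lem:mask}
Let $U$ have at most $d$ columns, orthonormal and with entries bounded by $d^2/\sqrt{d_1}$. Let $\Phi$ be measurable with $|\Phi(u,u')|\le\poly(d)(1+\|u\|+\|u'\|)$. Then
\[
\big\|\E[\Phi(U^\top x^+,U^\top x^0)\,x^+]-\E[\Phi(U^\top\bar x^+,U^\top\bar x^0)\,\bar x^+]\big\|\le\poly(d)/d_1 .
\]
\end{lemma}
\begin{proof}
Fix $z$ and a unit vector $y$, and let
\[
\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3,\vartheta_4)=\big(U^\top\RR U,\ U^\top\RR\M z,\ U^\top\RR y,\ y^\top\RR\M z\big).
\]
Each entry is a sum of independent signs whose coefficient vector has norm at most $\poly(d)/\sqrt{d_1}$. Hence $\E\vartheta=0$ and $\E\|\vartheta\|^2\le\poly(d)/d_1$.

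Given $\RR$, the vectors $u=U^\top x^+$ and $u'=U^\top x^0$ are independent, with laws $\N(U^\top\M z\pm\vartheta_2,\,s^2(\Id\pm\vartheta_1))$. If $\|\vartheta\|\le1/2$, Gaussian conditioning gives
\[
\E[\ip{y,x^+}\mid u,u',\RR]=\ip{y,\M z}+\vartheta_4+(U^\top y+\vartheta_3)^\top(\Id+\vartheta_1)^{-1}(u-U^\top\M z-\vartheta_2).
\]
In this case $\E[\Phi\ip{y,x^+}\mid\RR]=\mathcal F(\vartheta)$, where $\mathcal F$ is the integral of $\Phi$ times the last expression against the two Gaussian densities. The value $\mathcal F(0)$ is the corresponding expectation for the ideal views. On the ball $\|\vartheta\|\le1/2$, the function $\mathcal F$ and its first two derivatives are bounded by $\poly(d)$. Indeed, $\Phi$ is never differentiated, and each derivative contributes a factor bounded by a polynomial in $d$, $\|u\|$, $\|u'\|$ and $1/s$. Taylor's theorem gives
\[
\big|\E[\Phi\ip{y,x^+}\mid\RR]-\mathcal F(0)-\ip{\nabla\mathcal F(0),\vartheta}\big|\le\poly(d)\|\vartheta\|^2 .
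\]
This inequality also holds when $\|\vartheta\|>1/2$, because its left side is always at most $\poly(d)(1+\|\vartheta\|)$. Now average over $\RR$ and $z$.
\end{proof}

\section{Stage I: Finding the Feature Subspace}\label{app:1}

\subsection{Gradient Computations}

During the warm-up, $\beta=b/s$ lies in $[1/\sqrt2,\sqrt2]$. All constants below are uniform over this interval. Let $g$ be a standard Gaussian variable with density $\varphi$, and put
\[
\psi(u)=\E S_\beta(u+g),\qquad\chi=\psi\psi'.
\]
Both functions are smooth and odd. We have $\psi'(u)=\Pr(|u+g|>\beta)$ and $\psi''(u)=\varphi(u-\beta)-\varphi(u+\beta)$, which is positive for $u>0$. It follows that
\begin{equation}\label{eq:chi}
0\le\psi(u)\psi''(u)\le C\min(1,u^2),\qquad c\le\chi'=(\psi')^2+\psi\psi''\le C.
\end{equation}
As $u\to+\infty$, the function $\chi(u)-(u-\beta)$ and all its derivatives decay faster than any power of $u$.

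\begin{lemma}[warm-up gradient]\label{lem:warm}
Let $t<T_2$, and suppose that $w=w_i$ has $\|w\|_\infty\le d^2/\sqrt{d_1}$. Put $\alpha=a/s$ and
\[
r_j=\frac p{\alpha_j}\,\E\chi\Big(\alpha_j+\sum_{l\ne j}\alpha_lz_l\Big),
\]
extended continuously to $\alpha_j=0$. Then $cp\le r_j\le Cp$, and for some $\rho\in[0,Cp]$,
\[
\Big\|G_i(W)-\frac N{N+1}\Big(\sum_jr_ja_j\M_j+\rho w\Big)\Big\|\le\frac{\poly(d)}{d_1}.
\]
\end{lemma}
\begin{proof}
Differentiating the softmax along the segment from $0$ to $\Lambda$ gives $\sum_n|\ell_n-\frac1{N+1}|\le2\max_n|\Lambda_n|$. Since $\tau=d_1$, replacing each $\ell_n$ by $\frac1{N+1}$ in \eqref{eq:grad} changes the inner product of $G_i$ with any unit vector by at most $\poly(d)/d_1$. The negative terms then vanish, because $h_i(x^n)$ is symmetric and independent of $x^+$. What remains is $\frac N{N+1}\E[S_b(\ip{w,x^0})S_b'(\ip{w,x^+})x^+]$.

Apply Lemma~\ref{lem:mask} with $U=w$. For the ideal views, integrating over $g^0$ and $g^+$ turns the expectation into
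\[
s\,\E[\chi(\ip{\alpha,z})\M z]+s^2\,\E[(\psi\psi'')(\ip{\alpha,z})]\,w .
\]
Conditioning on $z_j$ and using symmetry shows that the first term is $\sum_jr_ja_j\M_j$. The coefficient $\rho$ of $w$ lies in $[0,Cp]$ by \eqref{eq:chi}. Finally, $\E\chi(\sum_{l\ne j}\alpha_lz_l)=0$, so $r_j/p$ is an average of values of $\chi'$.
\end{proof}

For a bounded symmetric random variable $X$, let $\chi_X(u)=\E\chi(u+X)$. This function is smooth and odd. Define $q_X$ on $[0,\infty)$ by $q_X(u^2)=\chi_X(u)/u$, and write $q_0$ when $X=0$.

\begin{lemma}[shape of $q$]\label{lem:q}
For all $u\ge0$:
\begin{enumerate}
\item[(a)] $c(1+u)^{-3}\le q_0'(u^2)\le C(1+u)^{-3}$ and $|q_0'(u^2)-q_0'(0)|\le Cu^2$;
\item[(b)] $|q_X'(u^2)-q_0'(u^2)|\le C\,\E[X^2]\,q_0'(u^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every smooth odd function $e$,
\begin{equation}\label{eq:der}
\frac{\mathrm d}{\mathrm d(u^2)}\frac{e(u)}u=\frac{ue'(u)-e(u)}{2u^3}=\frac1{2u^3}\int_0^ute''(t)\,\mathrm dt .
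\end{equation}

(a) Take $e=\chi$. The expansion $\chi''(t)=\chi'''(0)t+O(t^3)$ gives the second claim. The behavior of $\chi$ at infinity gives $2u^3q_0'(u^2)\to\beta$. It remains to show that $q_0'$ is positive on $[0,\infty)$. We have $q_0(u^2)=\psi'(u)\cdot\psi(u)/u$. By convexity, $\psi(u)/u$ is nondecreasing and at least $\psi'(0)$. Thus $q_0'(u^2)\ge\psi'(0)\psi''(u)/(2u)$. This is positive for $u>0$ and tends to $\psi'(0)\beta\varphi(\beta)>0$ as $u\to0$.

(b) Take $e=\chi_X-\chi$. Since $\E X=0$, Taylor's theorem gives $\|e\|_\infty+\|e'''\|_\infty\le C\E X^2$. For $u\le1$, use $|e''(t)|\le t\|e'''\|_\infty$ in \eqref{eq:der}. For $u\ge1$, it suffices by (a) and \eqref{eq:der} to show that $|e'(u)|\le C\E X^2/u$. Split the expectation $e'(u)=\E[\chi'(u+X)-\chi'(u)]$ according to the size of $X$. On $|X|\le u/2$ the linear Taylor term has mean zero, and the remainder is at most $X^2\sup_{t\ge u/2}|\chi'''(t)|\le CX^2/u$. On $|X|>u/2$ the integrand is at most $C\le4CX^2/u^2$.
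\end{proof}

\begin{lemma}[feature competition]\label{lem:comp}
Let $\|a\|\le1$ and $j\ne l$, and suppose that $u=|\alpha_j|\ge v=|\alpha_l|$.
\begin{enumerate}
\item[(a)] If $p\le1/3-\epsilon$, then $r_j-r_l\ge c_\epsilon\,p\,(u^2-v^2)(1+u)^{-3}$.
\item[(b)] If $p\ge1/3+\epsilon$, then $0\le r_l-r_j\le C(a_j^2-a_l^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity we may assume $u>v>0$. Let $X=\sum_{l'\notin\{j,l\}}\alpha_{l'}z_{l'}$ and $q=q_X$. Conditioning on $z_l$ in $r_j$, and on $z_j$ in $r_l$, gives
\[
\frac{r_j}p=(1-p)q(u^2)+p\,\frac{\chi_X(u+v)+\chi_X(u-v)}{2u},\qquad
\frac{r_l}p=(1-p)q(v^2)+p\,\frac{\chi_X(u+v)-\chi_X(u-v)}{2v}.
\]
Substitute $\chi_X(t)=tq(t^2)$. The first fraction minus the second equals
\[
-\frac{u^2-v^2}{2uv}\big(q((u+v)^2)-q((u-v)^2)\big).
\]
As $(u+v)^2-(u-v)^2=4uv$, this proves \eqref{eq:identity}. Let $\mathcal B$ be the bracket in \eqref{eq:identity}, and let $\varrho=p/s^2\le1/C_\epsilon$. We have $\E X^2\le\varrho$ and $u\le1/s$. By Lemma~\ref{lem:q}, $q'=(1+O(\varrho))q_0'$, and $q'(t)$ is within constant factors of $(1+t)^{-3/2}$.

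It follows that $q[u^2,v^2]\ge c(1+u)^{-3}$. Since $(1+t)^{-3/2}$ is decreasing, its average over $[(u-v)^2,(u+v)^2]$ is at most its average over $[0,u^2]$, which is at most $C(1+u)^{-2}$. So for $p\le1/3$,
\[
\mathcal B\ge c(1+u)^{-3}\big(1-Cp(1+u)\big),\qquad p(1+u)\le p+\sqrt{p\varrho}.
\]
This proves (a) when $p$ is below a small absolute constant $p_0$.

If $p\ge p_0$, all arguments of $q'$ are at most $4/s^2\le4\varrho/p_0$. Lemma~\ref{lem:q} then gives $\mathcal B=q_0'(0)(1-3p+O(\varrho))$. For large $C_\epsilon$ the error term is at most $\epsilon$, and also $s\ge1$. This proves the rest of (a), and (b).
\end{proof}

\subsection{The Learning Process at the Initial Stage}

\begin{lemma}[one step of the warm-up]\label{lem:step}
There is $\err=\poly(d)/d_1$ such that, for every neuron and every $t<T_2$,
\begin{equation}\label{eq:step}
\|w^{(t+1)}-\tilde w\|\le\eta\err,\qquad\text{where}\quad\tilde w=\frac1Z\Big(w^\perp+\sum_j(1+\eta_tr_j)a_j\M_j\Big).
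\end{equation}
Here the right side is evaluated at time $t$, we have $\eta_t\in[\eta/4,\eta]$, and $Z\in[1,1+\eta_t\max_jr_j]$ makes $\tilde w$ a unit vector. Moreover, $\|\M^\top\tilde w\|\ge\|a\|\ge d_1^{-1/2}$.
\end{lemma}
\begin{proof}
Suppose that $\|w^{(t)}\|_\infty\le d^2/\sqrt{d_1}$. Let $\eta'=\eta N/(N+1)$ and $\eta_t=\eta'/(1+\eta'\rho)$. By Lemmas~\ref{lem:sample} and~\ref{lem:warm}, the vector $w+\eta\widehat G_i$ is within $\eta\,\poly(d)/d_1$ of $(1+\eta'\rho)Z\tilde w$. The latter has norm at least $1$, so normalization at most doubles the error. This gives \eqref{eq:step}.

Since $Z\ge1$, we have $\|\M^\top\tilde w\|\ge\|a\|$. Thus one step decreases $\|a\|$ by at most $\eta\err$, and it increases $\|w^\perp\|_\infty$ by at most $\eta\err$. These changes add up to at most $\eta T_2\err\le d_1^{-1/2}$. We always have $\|\M a\|_\infty\le d^{3/2}/\sqrt{d_1}$. Lemma~\ref{lem:init}(a) therefore gives the lower bound on $\|a\|$, and $\|w^{(t+1)}\|_\infty\le(d+2d^{3/2}+1)/\sqrt{d_1}\le d^2/\sqrt{d_1}$. The lemma follows by induction.
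\end{proof}

Until the end of Appendix~\ref{app:3}, let $p\le1/3-\epsilon$. Fix a neuron $i$, put $j=j(i)$, and define
\[
\pi_l=\frac{|a_l|}{a_j},\qquad\Pi=\max_{l\ne j}\pi_l,\qquad V=\frac{\|w^\perp\|}{a_j}.
\]
Suppose that $a_j>0$ and $\Pi\le1$ at time $t$. Then $a_j\ge(dd_1)^{-1/2}$, so $e_t:=\err/a_j\le\poly(d)/\sqrt{d_1}$, which is much smaller than $p$. By Lemma~\ref{lem:comp}(a), $r_j$ is the largest rate, so $\ip{\tilde w,\M_j}\ge a_j$. Hence \eqref{eq:step} keeps $a_j$ positive and gives
\begin{equation}\label{eq:ratio}
\pi_l^{(t+1)}\le\pi_l^{(t)}\,\frac{1+\eta_tr_l}{1+\eta_tr_j}+4\eta e_t,\qquad
V^{(t+1)}\le(1-c\eta p)V^{(t)}+2\eta e_t .
\end{equation}

\begin{lemma}[end of Stage I]\label{lem:stage1}
At $T_1=\lceil C\log d_1/(\eta p)\rceil$ we have $V\le1$ and $\Pi\le1-g_0/2$.
\end{lemma}
\begin{proof}
Since $d\sigma^2\ge1$, we have $T_1\le T_\star/2$. By \eqref{eq:ratio} and induction, $\Pi$ grows by at most $\eta T_1\poly(d)/\sqrt{d_1}\le g_0/2$ from its initial value, which is at most $1-g_0$. Since $V^{(0)}\le\sqrt{dd_1}$, the second inequality in \eqref{eq:ratio} gives $V^{(T_1)}\le1$.
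\end{proof}

\section{Stage II: Every Neuron Becomes a Singleton}\label{app:2}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Suppose that $V\le1$ and $\Pi\le1-g_0/2$ at a time $t\in[T_1,T_2)$. Then $1=\|w\|^2\le(d+1)a_j^2$, so $a_j\ge(2d)^{-1/2}$ and $e_t\le\err':=\sqrt{2d}\,\err$. By \eqref{eq:ratio}, $V\le1$ holds at time $t+1$ as well. With $u=a_j/s$,
\[
\frac{u^2}{(1+u)^3}\ge\frac18\min\Big(u^2,\frac1u\Big)\ge\frac1{16}\cdot\frac1{ds^2+1/s}.
\]
Put $\mu=c_\epsilon p/(ds^2+1/s)$ with $c_\epsilon$ small enough. Lemma~\ref{lem:comp}(a) and \eqref{eq:ratio} give $\pi_l^{(t+1)}\le\pi_l-\eta\mu\pi_l(1-\pi_l)+4\eta\err'$. The right side is increasing in $\pi_l\in[0,1]$, so
\[
\Pi^{(t+1)}\le\Pi-\eta\mu\,\Pi(1-\Pi)+4\eta\err'.
\]
Note that $\err'$ is much smaller than $\mu g_0$. While $\Pi\ge1/2$, each step therefore multiplies $1-\Pi$ by at least $1+\eta\mu/4$. Once $\Pi\le1/2$, we have $\Pi^{(t+1)}\le(1-\eta\mu/2)\Pi+4\eta\err'\le1/2$. In both cases $\Pi\le1-g_0/2$ is preserved. By Lemma~\ref{lem:stage1}, these estimates hold throughout $[T_1,T_2)$.

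The first case lasts $O(\log(1/g_0)/(\eta\mu))$ steps, and $1/g_0\le d_1$. After $O(\log d_1/(\eta\mu))$ further steps, $\Pi\le1/d_1+8\err'/\mu$, and this bound persists. Since $\mu\le p$, after the same order of steps \eqref{eq:ratio} gives $V\le1/d_1+C\err'/p$. For large $C_\epsilon'$ all of this happens by time $T_\star$. At $T_2$ we conclude that
\[
\|w-\M_j\|\le\tan\angle(w,\M_j)\le\sqrt d\,\Pi+V\le\poly(d)/d_1 .
\]
The counts are given by Lemma~\ref{lem:init}(c).
\end{proof}

\section{Stage III: Stability at Low Temperature}\label{app:3}

Assume the hypotheses of Theorem~\ref{thm:stable}. Fix $b=1/2$ and $\tau\ge\tau_\star$, and let $W^\star=(\M_{j(i)})_{i\in[m]}$. For $n\in\{+,0,1,\dots,N\}$ and $l\in[d]$ define
\[
Y^n=\M^\top x^n,\qquad\zeta_l^n=S_{1/2}(Y_l^n),\qquad\iota_l^n=\1\{|Y_l^n|>1/2\},\qquad\gamma_l=\frac{n_l}\tau,\qquad\gamma=\frac m{d\tau}.
\]
Then $\gamma/2\le\gamma_l\le2\gamma$ and $\gamma k\le C_\star A\log d$. In this appendix $\Lambda_n$ and $\ell_n$ are always evaluated at $W^\star$, so $\Lambda_n=\sum_l\gamma_l\zeta_l^+\zeta_l^n$.

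Put $B=1+s\log d$ and $\Gamma=e^{4\gamma B^2}$. We claim that
\begin{equation}\label{eq:small}
\Gamma^{10}\big(\sigma^2+\sigma\gamma\sqrt kB^3\big)\le2c_0 .
\end{equation}
In case (i) we have $\sigma^2\le c_0$ and $B\le2\log d$, and both $\gamma B^2$ and $\gamma\sqrt kB^3$ tend to zero. In case (ii) we have $B\le2$, so $\Gamma^{10}\le d^{160C_\star A/k}\le d^{1/(2A)}$ for $C_0=320C_\star$, and the left side of \eqref{eq:small} tends to zero. Since $p\le\sigma^2$, \eqref{eq:small} also gives $\Gamma^{10}p\le2c_0$. The constants $c,C$ in the estimates below do not depend on $c_0$, which is chosen last.

\subsection{A Reference Model}

Let $z^n$ be the code of $x^n$, so that $z^+=z^0=z$. Put $s_+=s_0=s$ and $s_n=\sigma$ for $n\ge1$. In the \emph{reference model}, with expectation $\Eb$, we set $Y_l^n=z_l^n+s_ng_l^n$. The $g_l^n$ are independent standard Gaussians conditioned on $|g_l^n|\le\log d$, so $|Y_l^n|\le B$. We call $(z_l^n,Y_l^n)_n$ the $l$-th \emph{block}. The blocks are independent. Negating a block preserves the law, and it changes none of the $\ell_n$ or $\iota_l^n$.

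\begin{lemma}[transfer]\label{lem:transfer}
Fix a collection of $\poly(d)$ vectors in $\R^{d_1}$. There are random vectors $\nu=(\nu^n)_n$ with $\E\ip{v,\nu^n}^2\le2s^2\|v\|^2$ for all $v$, and an event $\G$ whose complement has negligible probability, such that the following hold with $\tilde x^n=\M Y^n+\nu^n$.
\begin{enumerate}
\item[(a)] On $\G$, we have $|Y_l^n|\le B$, and every $v$ in the collection satisfies $|\ip{v,x^n}|\le\poly(d)\|v\|$ and $|\ip{v,x^n-\tilde x^n}|\le\poly(d)\|v\|/\sqrt{d_1}$.
\item[(b)] For every function $\Xi\ge0$, we have $\E[\Xi(Y,\nu)\1_\G]\le2\,\Eb\,\Xi(Y,\nu)$. Under $\Eb$, the family $\nu$ keeps its law and is independent of the blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu^n$ be $x^n$ minus its conditional mean given $\RR$, the codes and $Y$. Given $\RR$, the family $\nu$ is centered Gaussian and independent of the codes and $Y$. Each $\nu^n$ has covariance at most $2s^2\Id$. Let $H=\M^\top\RR\M$. The conditional mean of $x^n$ is $\M Y^n$ for $n\ge1$. When $\|H\|_{\rm op}<1$, the conditional means of $x^+$ and $x^0$ are
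\[
(\Id+\RR)\M(\Id+H)^{-1}Y^+\qquad\text{and}\qquad(\Id-\RR)\M(\Id-H)^{-1}Y^0 .
\]
Let $\G$ be the event that, for all $n$, $l$ and all $v$ in the collection,
\begin{itemize}
\item the entries of $H$ are at most $d^2/\sqrt{d_1}$ in absolute value, and $\|\M^\top\RR v\|_\infty\le d^2\|v\|/\sqrt{d_1}$;
\item $|Y_l^n-z_l^n|\le s_n\log d$ and $|\ip{v,\nu^n}|\le d\|v\|$.
\end{itemize}
Hoeffding's inequality and Gaussian tail bounds show that $\G$ fails with negligible probability. Part (a) follows from the formulas above.

Given $\RR$ and the codes, $Y^+$ and $Y^0$ are independent with laws $\N((\Id\pm H)z,s^2(\Id\pm H))$. On $\G$, their log-densities differ from that of $\N(z,s^2\Id)$ by at most $\poly(d)/\sqrt{d_1}$. So on $\G$ the conditional density of $Y$ is at most twice the reference density. Integrating gives (b).
\end{proof}

For a real number $t$, write $[t]_+=\max(t,0)$ and $[t]_-=\max(-t,0)$.

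\begin{lemma}[one block]\label{lem:block}
In the reference model, for all $n$ and $l$:
\begin{enumerate}
\item[(a)] $\Pr(|Y_l^n-z_l^n|>1/4)\le p^4$, and given $z_l^n$ the density of $Y_l^n$ is at most $p$ on $\{1/4\le|u|\le3/4\}$;
\item[(b)] $p/2\le\Eb\,\iota_l^n\le2p$, $\ \Eb(Y_l^n)^2\le3\sigma^2$, and $\Eb[\iota_l^n(|Y_l^n|+|Y_l^n|^2)]\le Cp$;
\item[(c)] $\Eb[\zeta_l^0\zeta_l^+]_-\le\Eb[\zeta_l^0\iota_l^+Y_l^+]_-\le Cp^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both quantities in (a) are at most $Ce^{-c/\sigma^2}\le Cp^{c/c_0}$, which suffices for small $c_0$. For (b), use $p\le\sigma^2$ and split according to whether $z_l^n=0$; in that case apply (a) and Cauchy--Schwarz. The integrands in (c) vanish unless one of the two noise terms exceeds $1/4$ in absolute value, so (a) and Cauchy--Schwarz apply again.
\end{proof}

For $I\subseteq[d]$, let $\ell_n^{\setminus I}$ be the softmax weights after deleting the terms $l\in I$ from the logits. They are independent of the blocks in $I$. Deleting one term changes each logit by at most $2\gamma B^2$, so
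\begin{equation}\label{eq:delete}
\Gamma^{-|I|}\le\ell_n/\ell_n^{\setminus I}\le\Gamma^{|I|}.
\end{equation}
Let $\omega=\Eb[1-\ell_0]$. For a family $F=(F_{n,n'})$ of random variables, define
\[
\Q[F]=\Eb\sum_{n=1}^N\sum_{n'=0}^N\ell_n\ell_{n'}F_{n,n'} .
\]
This is an integral against a positive measure of total mass $\omega$. Suppose that $F\ge0$ depends only on $\nu$ and on the blocks in a set $I$ with $|I|\le2$. Apply \eqref{eq:delete} to both weights, factor the expectation, and apply \eqref{eq:delete} once more. This gives
\begin{equation}\label{eq:Q}
\Q[F]\le\Gamma^6\omega\max_{n,n'}\Eb F_{n,n'} .
\end{equation}

\subsection{Gradient Lower and Upper Bounds}

Fix a neuron $i$ and put $j=j(i)$.

\begin{lemma}[gradient at the atoms]\label{lem:radial}
There is $\lambda_j\ge c\,\omega p/\Gamma^2\ge1/\poly(d)$ such that $\|G_i(W^\star)-\lambda_j\M_j\|\le\poly(d)/d_1$.
\end{lemma}
\begin{proof}
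Average $J_i$ over the negatives and apply Lemma~\ref{lem:mask} with $U=\M$. For the ideal views, the component of the gradient orthogonal to $\M$ vanishes by independence. The component along $\M_l$, for $l\ne j$, vanishes by negating block $l$. Up to a negligible truncation error, the component along $\M_j$ is
\[
\lambda_j:=\sum_{n=1}^N\Eb[\ell_nF_n],\qquad F_n=(\zeta_j^0-\zeta_j^n)\,\iota_j^+Y_j^+ .
\]
With probability at least $p/2$, we have $z_j\ne0$ and $z_j^n=0$, and the three noise terms are at most $1/4$ in absolute value. Then $F_n\ge3/16$, so $\Eb[F_n]_+\ge cp$. Lemma~\ref{lem:block} and independence give
\[
\Eb[F_n]_-\le Cp^2+\Eb|\zeta_j^n|\cdot\Eb[\iota_j^+|Y_j^+|]\le Cp^2 .
\]
By \eqref{eq:delete} with $I=\{j\}$, and because $\Gamma^2p$ is small,
\[
\lambda_j\ge\big(cp/\Gamma-C\Gamma p^2\big)\sum_{n=1}^N\Eb\,\ell_n^{\setminus\{j\}}\ge c\,\omega p/\Gamma^2 .
\]
Finally, $1-\ell_0\ge1/(1+e^{\Lambda_0-\Lambda_1})$, and $\Eb|\Lambda_0-\Lambda_1|\le C\gamma k$ by Lemma~\ref{lem:block}(b). Markov's inequality gives $\omega\ge\frac14e^{-2C\gamma k}\ge1/\poly(d)$.
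\end{proof}

Next we perturb $W^\star$. For each neuron $i'$, let $\Delta_{i'}\perp\M_{j(i')}$ have norm at most $\delta$. Let $\bar\Delta_l$ be the average of $\Delta_{i'}$ over the neurons with $j(i')=l$. Then $\bar\Delta_l\perp\M_l$ and $\|\bar\Delta_l\|\le\delta$. The first-order change of the logits is
\[
\dot\Lambda_n=\sum_l\gamma_l\,\iota_l^+\zeta_l^n\ip{\bar\Delta_l,\tilde x^+}+\sum_l\gamma_l\,\iota_l^n\zeta_l^+\ip{\bar\Delta_l,\tilde x^n}.
\]

\begin{lemma}[weighted second moments]\label{lem:second}
Let $n,n'$ be the summation indices in $\Q$.
\begin{enumerate}
\item[(a)] For $v\perp\M_j$ and $o\in\{+,0,n\}$, we have $\Q[\iota_j^+\ip{v,\tilde x^o}^2]\le C\Gamma^6\omega p\,\sigma^2\|v\|^2$.
\item[(b)] For $o\in\{n,n'\}$, we have $\Q[\iota_j^+\dot\Lambda_o^2]\le C\Gamma^6\omega p\,\gamma^2kB^4\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expand $\ip{v,\tilde x^o}=\sum_{l\ne j}\ip{v,\M_l}Y_l^o+\ip{v,\nu^o}$ and square. Each cross term has integral zero, by negating a block. To each square apply \eqref{eq:Q} with $I=\{j,l\}$ or $I=\{j\}$, and then Lemma~\ref{lem:block}(b).

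(b) It suffices to treat $\Sigma=\sum_l\gamma_l\iota_l^u\zeta_l^{u'}\ip{\bar\Delta_l,\tilde x^u}$, where $\{u,u'\}=\{+,o\}$. Multiply the blocks by independent uniform signs $\varepsilon_l$. This preserves the law and the weights $\iota_j^+\ell_n\ell_{n'}$. It turns $\Sigma$ into
\[
\sum_l\gamma_l\iota_l^u\zeta_l^{u'}\varepsilon_l\Big(\sum_{l'\ne l}\varepsilon_{l'}\ip{\bar\Delta_l,\M_{l'}}Y_{l'}^u+\ip{\bar\Delta_l,\nu^u}\Big).
\]
Each product $\varepsilon_l\varepsilon_{l'}$ occurs twice. So the mean square over the signs is at most
\[
4\gamma^2B^2\sum_l\iota_l^u\big(2B^2\delta^2+\ip{\bar\Delta_l,\nu^u}^2\big).
\]
Multiply by $\iota_j^+$ and apply \eqref{eq:Q} to the $l$-th term with $I=\{j,l\}$. We have $\Eb[\iota_j^+\iota_l^u]\le4p^2$ for $l\ne j$, and $\Eb[\iota_j^+\iota_j^u]\le2p$. These bounds sum to at most $6pk$, which proves (b).
\end{proof}

Define the convex cones $\mathcal C_l(\delta)=\{v:\|v-\ip{v,\M_l}\M_l\|\le\delta\ip{v,\M_l}\}$.

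\begin{lemma}[gradient near the atoms]\label{lem:lip}
Let $d_1^{-1}\le\delta\le d_1^{-1/2}$, and let each $w_{i'}$ be a unit vector in $\mathcal C_{j(i')}(\delta)$. Then $\|G_i(W)-G_i(W^\star)\|\le\poly(d)\delta$. Moreover, for every unit vector $y\perp\M_j$,
\[
|\ip{y,G_i(W)-G_i(W^\star)}|\le\lambda_j\delta/2 .
\]
\end{lemma}
\begin{proof}
Write $w_{i'}=(1-O(\delta^2))\M_{j(i')}+\Delta_{i'}$ with $\Delta_{i'}$ as above. Let $y$ be any unit vector, and apply Lemma~\ref{lem:transfer} to $y$ and the vectors $\Delta_{i'}$. We use $\rem$ for any quantity of size at most $\poly(d)\delta/\sqrt{d_1}$. This covers $\poly(d)\delta^2$ and all negligible terms.

\emph{Linearization.} On $\G$, the pre-activations are
\[
\ip{w_{i'},x^n}=Y_{j(i')}^n+\ip{\Delta_{i'},\tilde x^n}\pm\rem .
\]
Choose $\bar\delta=\poly(d)\delta<1/4$ so that $|\ip{\Delta_{i'},\tilde x^n}|+\rem\le\bar\delta$ on $\G$. Let $\mathcal K$ be the event that some $|Y_l^n|$ is within $\bar\delta$ of $1/2$. Lemmas~\ref{lem:transfer}(b) and~\ref{lem:block}(a) give $\Pr(\mathcal K\cap\G)\le\poly(d)\delta$.

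Consider $\Omega_i$ as a function of the pre-activations, on the segment between their values at $W^\star$ and at $W$. On $\G$ it is $\poly(d)$-Lipschitz there, because $1/\tau\le\poly(d)$. On $\G\setminus\mathcal K$ the segment crosses no kink of $S_{1/2}$, and the second derivatives are at most $\poly(d)$. Hence on $\G$,
\[
|\Omega_i(W)-\Omega_i(W^\star)|\le|\dot\Omega|+\rem+\poly(d)\delta\1_{\mathcal K},
\]
where
\[
\dot\Omega=\sum_{n=1}^N\sum_{n'=0}^N\ell_n\ell_{n'}\Big(\iota_j^0\ip{\Delta_i,\tilde x^0}-\iota_j^n\ip{\Delta_i,\tilde x^n}+(\zeta_j^0-\zeta_j^n)(\dot\Lambda_n-\dot\Lambda_{n'})\Big).
\]
Let $\Theta=\min\{1/4,\,|\ip{\Delta_i,\tilde x^+}|+\rem\}$. On $\G$, the factor $S_{1/2}'(\ip{w_i,x^+})$ differs from $\iota_j^+$ only on the event $\mathcal K_i=\{||Y_j^+|-1/2|\le\Theta\}$, and $\mathcal K_i\cap\G\subseteq\mathcal K$. So on $\G$,
\[
|J_i(W)-J_i(W^\star)|\le\iota_j^+|\dot\Omega|+|\Omega_i(W^\star)|\1_{\mathcal K_i}+\rem+\poly(d)\delta\1_{\mathcal K}.
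\]
The integral of the right side over $\G$ is at most $\poly(d)\delta$. Since $|\ip{y,x^+}|\le\poly(d)$ on $\G$, this proves the first claim. It also shows that replacing $\ip{y,x^+}$ by $\ip{y,\tilde x^+}$ costs only $\rem$. By Lemma~\ref{lem:transfer}(b),
\begin{equation}\label{eq:two}
|\ip{y,G_i(W)-G_i(W^\star)}|\le2\,\Eb\big[\iota_j^+|\dot\Omega|\,|\ip{y,\tilde x^+}|\big]+2\,\Eb\big[|\Omega_i(W^\star)|\1_{\mathcal K_i}|\ip{y,\tilde x^+}|\big]+\rem .
\end{equation}

\emph{The first term.} Now let $y\perp\M_j$. Use $|\zeta_j^0-\zeta_j^n|\le2B$, Cauchy--Schwarz for $\Q$, and Lemma~\ref{lem:second}. The first expectation in \eqref{eq:two} is at most
\[
C\Gamma^6\omega p\,\delta\,\big(\sigma^2+\sigma\gamma\sqrt kB^3\big).
\]

\emph{The second term.} By \eqref{eq:delete}, $|\Omega_i(W^\star)|\le\Gamma\sum_{n\ge1}\ell_n^{\setminus\{j\}}(|\zeta_j^0|+|\zeta_j^n|)$. Since $\Delta_i$ and $y$ are orthogonal to $\M_j$, neither $\Theta$ nor $\ip{y,\tilde x^+}$ depends on block $j$. We integrate over that block first. Given the codes, $|\zeta_j^0|+|\zeta_j^n|$ is independent of $Y_j^+$ and has mean at most $4$. By Lemma~\ref{lem:block}, the integral of $(|\zeta_j^0|+|\zeta_j^n|)\1_{\mathcal K_i}$ over the block is at most $16p\Theta\le32\,\Theta\,\Eb\iota_j^+$. Using independence and \eqref{eq:delete} again, and then Lemma~\ref{lem:second}(a), the second expectation in \eqref{eq:two} is at most
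\[
C\Gamma^2\,\Q\big[\iota_j^+\,\Theta\,|\ip{y,\tilde x^+}|\big]\le C\Gamma^8\omega p\,\sigma^2\delta+\rem .
\]

By Lemma~\ref{lem:radial} and \eqref{eq:small}, the right side of \eqref{eq:two} is at most $Cc_0\lambda_j\delta+\rem$. This is at most $\lambda_j\delta/2$, because $c_0$ is small and $\lambda_j\ge1/\poly(d)$.
\end{proof}

\subsection{The Learning Process at the Final Stage}

\begin{lemma}[loss at the atoms]\label{lem:loss}
Let $\theta=\min(1,1/\gamma)$. There is an absolute constant $c_1>0$, independent of $C_\star$, such that $\Eb[-\log\ell_0]\le\theta^{-1}N^\theta e^{-c_1\theta\gamma k}$.
\end{lemma}
\begin{proof}
We have $-\log\ell_0=\log(1+\sum_{n\ge1}e^{\Lambda_n-\Lambda_0})$, and $\log(1+t)\le t^\theta/\theta$ for $t\ge0$. Apply Jensen's inequality over the negatives and use the independence of the blocks. With $\Eb_1$ denoting the average over the first negative,
\[
\Eb[-\log\ell_0]\le\frac{N^\theta}\theta\prod_l\phi_l,\qquad\phi_l=\Eb\Big[\big(\Eb_1e^{\gamma_l\zeta_l^+\zeta_l^1}\big)^\theta e^{-\theta\gamma_l\zeta_l^+\zeta_l^0}\Big].
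\]
The inequality $e^t\le1+|t|e^{|t|}$ and the bound $\Eb|\zeta_l^1|\le Cp$ give $\Eb_1e^{\gamma_l\zeta_l^+\zeta_l^1}\le\exp(C\gamma_lp\Gamma|\zeta_l^+|)$. So $\phi_l\le\Eb e^{-\theta\gamma_lX}$, where $X=\zeta_l^+\zeta_l^0-Cp\Gamma|\zeta_l^+|$.

Since $p\Gamma$ is small, $|X|\le2B^2$ and hence $e^{\theta\gamma_l|X|}\le\Gamma$. When $z_l\ne0$ and both noise terms are at most $1/4$ in absolute value, we have $X\ge1/32$. This has probability at least $p/2$. Lemma~\ref{lem:block} gives $\Eb[X]_-\le C\Gamma p^2$. As $\theta\gamma\le1$ and $\Gamma^2p$ is small,
\[
\phi_l\le1-c\theta\gamma p+C\theta\gamma\Gamma^2p^2\le e^{-c_1\theta\gamma p}.\qedhere
\]
\end{proof}

We now fix $C_\star=3/c_1$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\delta=d^{C(A)}/d_1$ with $C(A)$ large. For large $\kappa_0$ we have $\delta\le d_1^{-1/2}$. By Theorem~\ref{thm:features}, every $w_i^{(T_2)}$ lies in $\mathcal C_{j(i)}(\delta)$. Suppose that this holds at a time $t\ge T_2$. Fix $i$ and put $j=j(i)$. Lemmas~\ref{lem:sample}, \ref{lem:radial} and~\ref{lem:lip}, at temperature $\tau_t$, give
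\[
\ip{\widehat G_i,\M_j}\ge\lambda_j-\poly(d)\delta\ge\tfrac34\lambda_j,\qquad
\|\widehat G_i-\ip{\widehat G_i,\M_j}\M_j\|\le\tfrac12\lambda_j\delta+\frac{\poly(d)}{d_1}\le\tfrac34\lambda_j\delta .
\]
Thus $\widehat G_i\in\mathcal C_j(\delta)$. A convex cone is closed under addition and positive scaling, so $w_i^{(t+1)}\in\mathcal C_j(\delta)$. By induction, \eqref{eq:pure} holds for all $t\in[T_2,T]$.

For the loss, take $\tau=\tau_\star$, so that $\gamma k=C_\star A\log d$. On $\G$, the logits at $W^{(t)}$ and at $W^\star$ differ by at most $\poly(d)\delta$. Lemmas~\ref{lem:transfer}(b) and~\ref{lem:loss}, with $N\le d^A$, give
\[
L_{\tau_\star}(f_t)\le2\theta^{-1}e^{-2\theta A\log d}+\poly(d)\delta .
\]
If $\gamma\le1$, the first term is $2d^{-2A}$. Otherwise it equals $2\gamma e^{-2k/C_\star}$, and $\gamma\le C_\star A\log d$. In both cases the stated bound follows.
\end{proof}

\section{Results for Dense Codes and Downstream Tasks}\label{app:rest}

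\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Lemmas~\ref{lem:warm} and~\ref{lem:step} hold for every $p$. Fix a neuron and a time $t<T_2$, and let $j$ maximize $|a_j|$ at that time. By Lemma~\ref{lem:comp}(b), $r_j$ is the smallest rate. Since $\eta\le c$, the same lemma gives, for every $l$,
\[
|a_l|(1+\eta_tr_l)\le|a_l|(1+\eta_tr_j)+2C\eta(|a_j|-|a_l|)\le|a_j|(1+\eta_tr_j).
\]
Passing from $a$ to $\M^\top\tilde w$ therefore multiplies the $\ell_\infty$ norm by exactly $(1+\eta_tr_j)/Z$, and the Euclidean norm by at least that factor. The error in \eqref{eq:step} changes the ratio $\|a\|_\infty/\|a\|$ by at most $2\eta\err\sqrt{d_1}$. Over the whole warm-up, this ratio grows by at most $2\eta T_2\err\sqrt{d_1}\le d^{-1/2}$. Lemma~\ref{lem:init}(a) and $\|a\|\le1$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:down}]
Write $Y_j=\ip{\M_j,x}=z_j+\sigma g_j$, and note that $\E y^2=p\|w^\star\|^2$.

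(a) The errors $2S_{1/2}(Y_j)-z_j$ are independent and symmetric. Since $2S_{1/2}(z_j)=z_j$, each is at most $2\sigma|g_j|$ in absolute value. It vanishes when $z_j=0$ and $\sigma|g_j|\le1/2$. Its second moment is therefore at most
\[
4\sigma^2p+4\sigma^2\,\E[g_j^2\1\{\sigma|g_j|>1/2\}]\le C\sigma^2p .
\]
Choose one neuron $i$ for each atom $j$, give it the coefficient $2\varsigma_iw_j^\star$, and give the other neurons the coefficient zero. With exact atoms the mean squared error is at most $C\sigma^2p\|w^\star\|^2$. By \eqref{eq:pure}, using the actual weights changes the prediction by at most $\poly(d)\|w^\star\|/d_1$ in $L^2$, which is of lower order.

(b) The pairs $(z_j,Y_j)$ are independent, and the part of $x$ orthogonal to $\M$ is independent of all of them. So both prediction problems split over $j$. The best linear predictor has relative error $\sigma^2/(p+\sigma^2)\ge1/2$. For a general predictor, let $\varphi_\sigma$ be the density of $\N(0,\sigma^2)$. The density of $Y_j$ is at least $(1-p)\varphi_\sigma$, so
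\[
\E\big[\E[z_j\mid Y_j]^2\big]\le\frac{p^2}{4(1-p)}\int\frac{(\varphi_\sigma(u-1)-\varphi_\sigma(u+1))^2}{\varphi_\sigma(u)}\,\mathrm du=\frac{p^2}{1-p}\sinh(1/\sigma^2).
\]
If $\sigma^2\log(1/p)\ge2$ and $p\le1/3$, this is at most $p\cdot\frac{\sqrt p}{2(1-p)}\le p/2$. Hence $\E[y\mid x]$ explains at most half of the variance of $y$.
\end{proof}

\end{document}
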